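# How Far Is the Laplace Mechanism from Optimal in Private Distributed Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed estimation scheme of Papachristou and Rahimian, each agent adds Laplace noise to the sufficient statistic of its signal, and the network averages the results. Laplace noise is optimal within that design. We determine how much can be gained by leaving it. For scalar signals with a monotone statistic, Laplace noise on the *raw signal* is exactly optimal, even against fully interactive protocols. Our main result concerns general signals. On any metric space, every real-valued $\varepsilon$-private mechanism can be replaced by a post-processed Laplace release of one randomly chosen scalar statistic with budget $(1+\eta)\varepsilon$. At every input, the mean is preserved and the second moment grows by a factor $O(1/\eta)$. An example shows that this is tight. On a signal space of diameter $D$, the best Laplace mechanism loses a factor $\Theta(\min\{1/\eta,\,1+\varepsilon D\})$ of the optimal Fisher information in the worst case. At equal budgets the loss is therefore unbounded, whichever statistic is perturbed.

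## 1 Introduction

Differential privacy (DP) lets a group of agents pool their observations while bounding what an observer can learn about any one of them. Papachristou and Rahimian (2023), cited below as [PR], apply it to a network of agents, such as households with electricity meters, whose signals come from a one-parameter exponential family. Each agent computes the sufficient statistic $\xi(s)$ of its signal, adds noise, and runs average consensus. One of their main conclusions is that the best noise is Laplace.

That optimization ranges over the noise distribution only. The perturbed statistic, the additive form of the mechanism, and the estimator are fixed beforehand. These choices matter: for log-normal electricity consumption, $\xi(s)=\log s$ has unbounded sensitivity, and [PR] report large errors even at $\varepsilon=10$. This paper removes all three restrictions and asks what remains of the optimality of Laplace noise.

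### 1.1 Main Results

**Summary of the Problem Setup (see Section 2).** The agents estimate $m_\theta=\mathbb E_\theta\,\xi(s)$ while protecting their signals, which [PR] call Signal DP. Write $v_\theta=\operatorname{Var}_\theta\xi(s)$. Let $I_\varepsilon$ be the largest Fisher information in an $\varepsilon$-private release of one signal. No protocol with $n$ agents has asymptotic error below $v_\theta^2/(nI_\varepsilon)$. Let $I^{\rm Lap}_\varepsilon$ be the largest information obtainable by adding Laplace noise to a scalar statistic of our choice.

**Theoretical Contributions (Sections 3 and 4).** We compare these two quantities.

> **Informal Theorem.** If the perturbed statistic is chosen well and the budget is raised by a factor $1+\eta$, the Laplace mechanism is within a factor $O(1/\eta)$ of every private mechanism. The order $1/\eta$ cannot be improved.

| Signals | Laplace budget | $I_\varepsilon$ divided by the best Laplace information | Result |
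|---|---|---|---|
| Scalar, monotone $\xi$ | $\varepsilon$ | exactly $1$ | Theorem 1 |
| Bounded, $\varepsilon D\to0$ | $\varepsilon$ | $1+O(\varepsilon D)$ | Proposition 2 |
| Diameter $D$ | $\varepsilon$ | $\Theta(1+\varepsilon D)$ in the worst case | Theorems 2, 3 |
| Arbitrary | $(1+\eta)\varepsilon$ | $\Theta(1/\eta)$ in the worst case | Theorems 2, 3 |

Theorems 2 and 3 are the main contribution. The simulation in Theorem 2 makes no statistical assumption and also applies to central DP.

**Application (Section 5).** In the log-normal model that [PR] fit to German households, pure DP at $\varepsilon=10$ raises the optimal asymptotic variance by less than $1.5\%$.

### 1.2 Related Work

**Optimality of Laplace noise.** Koufogiannis et al. (2015) prove the result for additive noise on which [PR] rely. Ghosh et al. (2012) prove universal optimality of geometric noise for counts, and Fernandes et al. (2021) give a continuous analogue. Awan and Slavković (2018) obtain most powerful private binomial tests, and Schmutte and Yoder (2022) treat supermodular decision problems. The proof of Theorem 1 adapts the single-crossing idea from this line of work, and we claim no novelty for that idea. Brenner and Nissim (2010) show that exact universal optimality fails beyond counts. For simple hypothesis tests in the central model, Canonne et al. (2019) show that Laplace noise on a suitable statistic has optimal sample complexity up to constants. We know of no earlier comparison, for arbitrary input spaces, between Laplace mechanisms and all real-valued mechanisms.

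**Fisher information under local privacy** is studied by Barnes et al. (2020), Duchi and Ruan (2018), Steinberger (2023), Kalinin and Steinberger (2024), and Amorino and Gloter (2025). In these works all pairs of signals are adjacent, whereas Signal DP has a geometry. Proposition 1 and the two-stage estimator in Algorithm 1 follow the standard arguments of this literature. Proposition 2 is the metric analogue of its high-privacy formulas.

**Unbounded sensitivity and debiasing.** Nissim et al. (2007), Hladík and Tětek (2024), and Durfee (2025) keep the statistic and adapt the noise. We keep the noise and adapt the statistic. Finley et al. (2024) perturb a transformed query and then debias it. Calmon et al. (2025) and Hillebrand et al. (2026) debias functions of a given Laplace release, and we use the same deconvolution identity as Calmon et al. Splitting a variable by order of magnitude is also a familiar device, used for quantizers by Pensia et al. (2024).

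## 2 Signal Privacy in a Distributed Information Environment

### 2.1 Signals and Mechanisms

The signals are i.i.d. from $P_\theta(ds)=e^{\theta\xi(s)-\varkappa(\theta)}\tau(ds)$ on a space $\mathcal S$. We take $\theta$ in the interior of the natural parameter space and assume $v_\theta>0$. All spaces are standard Borel and all maps are measurable. Throughout, $L$ has density $\frac12e^{-|x|}$, and $c,C$ denote positive absolute constants.

Let $d$ be a finite-valued metric on $\mathcal S$, with diameter $D\le\infty$. A mechanism $Z\sim Q_s$ is **$\varepsilon$-private** if
$$Q_s\le e^{\varepsilon d(s,s')}Q_{s'}\qquad\text{for all }s,s'.$$
On convex signal spaces, [PR] use two metrics. Their optimality proof bounds the derivative of the log-density, which corresponds to $d=\|s-s'\|_1$. Their definition protects pairs at distance at most one, which corresponds to $d=\lceil\|s-s'\|_1\rceil$. Privacy for the first metric implies privacy for the second. Hamming distance between datasets gives central DP.

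A **Laplace mechanism with budget $\varepsilon$** releases $f(s)+L$, where $f:\mathcal S\to\mathbb R$ is $\varepsilon$-Lipschitz. The choice in [PR] is $f=\varepsilon\xi/\Delta$, where $\Delta$ is the Lipschitz constant of $\xi$. Their consensus limit has variance $(v_\theta+2\Delta^2/\varepsilon^2)/n$.

The score of a release $Z$ is $h_\theta(Z)=\mathbb E_\theta[\xi-m_\theta\mid Z]$. Its Fisher information is
$$I(Q,\theta)=\mathbb E h_\theta^2=\sup_{\mathbb E g(Z)^2\le1}\big(\mathbb E[g(Z)(\xi-m_\theta)]\big)^2.\tag{1}$$
We let $I_\varepsilon(\theta)$ be its supremum over $\varepsilon$-private mechanisms, and $I_\varepsilon^{\rm Lap}(\theta)$ its supremum over Laplace mechanisms with budget $\varepsilon$.

### 2.2 Information Exchange and the Benchmark

A protocol is a finite sequence of messages. Each message is drawn from a kernel that depends on the earlier messages and on its sender's signal. The protocol is $\varepsilon$-private if its transcript is $\varepsilon$-private in each signal when the others are fixed. This allows any graph, nonlinear updates, and repeated use of a signal. It excludes secret randomness shared between agents.

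**Proposition 1 (Lower Bound for All Protocols).** *The transcript of an $\varepsilon$-private protocol has Fisher information at most $nI_\varepsilon(\theta)$. For any sequence of such protocols and estimators $\widehat m$ computed from their transcripts,*
$$\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ \sup_{|\theta'-\theta|\le r}n\,\mathbb E_{\theta'}(\widehat m-m_{\theta'})^2\ \ge\ \frac{v_\theta^2}{I_\varepsilon(\theta)}.$$

In the online dynamics of [PR], each signal enters a single message, so the bound applies after $t$ rounds with $nt$ in place of $n$. All proofs are in the Supplementary Material.

## 3 Minimum Variance Estimation with Laplace Noise

### 3.1 Scalar Signals with a Monotone Statistic

Suppose that $\mathcal S$ is an interval, $d=|s-s'|$, and $\xi$ is monotone. The sensitivity of $\xi$ may be infinite.

> **Algorithm 1: Estimation from Noisy Raw Signals**
>
> 1. Each agent draws $Y_i=s_i+L_i/\varepsilon$ once.
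> 2. The network averages $\tanh Y_i$ over the first $\lceil n^{3/4}\rceil$ agents. It finds $\tilde\theta$ for which $\mathbb E_{\tilde\theta}\tanh Y$ equals this average, using a default value if there is none.
> 3. It computes the average $\bar h$ of $h_{\tilde\theta}(Y_i)$ over the remaining agents and outputs $\widehat m=m_{\tilde\theta}+v_{\tilde\theta}\,\bar h/I_\varepsilon(\tilde\theta)$.

On a connected graph, each average is a consensus limit. It can also be computed exactly along a spanning tree.

**Theorem 1 (Exact Optimality of the Raw Signal).** *In this setting, the following hold for all $\varepsilon>0$ and all $\theta$.*

1. *The release $s+L/\varepsilon$ has information exactly $I_\varepsilon(\theta)$.*
2. *Algorithm 1 is $\varepsilon$-private, and $\sqrt n(\widehat m-m_\theta)\Rightarrow\mathcal N(0,v_\theta^2/I_\varepsilon(\theta))$.*
3. *Suppose that $\xi$ is strictly monotone and Lipschitz and that $P_\theta$ has full support. Then $\xi(s)+\Delta L/\varepsilon$ attains $I_\varepsilon(\theta)$ only if $\xi$ is affine.*

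*Proof Sketch.* Privacy prevents the probability of an output event from changing faster than a Laplace distribution function. Since $\xi-t$ changes sign once, a threshold on $s+L/\varepsilon$ is the best private event for detecting $\xi>t$. This holds for every $t$, and we integrate over $t$. ∎

### 3.2 Bounded Signals with a Small Budget

For any $(\mathcal S,d)$, let $\Gamma=\sup\{\operatorname{Cov}_\theta(\varphi,\xi):\varphi\text{ is 1-Lipschitz}\}$. This is the Kantorovich norm of $\partial_\theta P_\theta$.

**Proposition 2 (High Privacy).** *If $\varepsilon D\le1$, then*
$$(1-\varepsilon D)^2\varepsilon^2\Gamma^2\le I^{\rm Lap}_\varepsilon(\theta)\le I_\varepsilon(\theta)\le e^{3\varepsilon D}\varepsilon^2\Gamma^2.$$

The statistic to perturb is thus an optimal transport potential. As $\varepsilon\to0$, the variance of the estimator in [PR] exceeds the benchmark by a factor tending to $2(\Delta\Gamma/v_\theta)^2$. This is at least $2$, as the choice $\varphi=\xi/\Delta$ shows.

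## 4 General Signals and Budgets

Fix $\eta\in[0,1]$, and assume that
$$N=\min\{1/\eta,\ 1+\varepsilon D\}$$
is finite.

### 4.1 Simulating Any Mechanism with Laplace Noise

**Theorem 2 (Universality of the Laplace Mechanism).** *The following hold for every $(\mathcal S,d)$ and every $\varepsilon>0$.*

1. *Let $Z$ be a real-valued $\varepsilon$-private mechanism with finite second moments. There are at most $20N$ pairs $(f_\omega,g_\omega)$, with each $f_\omega$ being $(1+\eta)\varepsilon$-Lipschitz, such that for a uniformly random index $\omega$ the release $Z'=g_\omega(f_\omega(s)+L)$ satisfies*
$$\mathbb E_sZ'=\mathbb E_sZ,\qquad \mathbb E_sZ'^2\le CN\,\mathbb E_sZ^2\qquad\text{for every }s.$$
2. *For every exponential family and every $\theta$,*
$$I_\varepsilon(\theta)\le CN\,I^{\rm Lap}_{(1+\eta)\varepsilon}(\theta).$$

*Proof Sketch.* The function $\log\mathbb E_sZ^2$ is $\varepsilon$-Lipschitz, so it can be released with Laplace noise. We encode the mean of $Z$ as a small perturbation of it. The perturbation costs privacy, and the task is to keep that cost below $\eta\varepsilon$.

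We split the outputs into $T\asymp N$ classes according to $\lfloor\log|Z|\rfloor$ modulo $T$. Within one class, the mean is much smaller than the root second moment, except when the log second moment is near a lattice of spacing $2T$. A change of variable absorbs the perturbation near the lattice and loses only $O(1)$ in length per period. The extra budget restores that length. Sampling one class costs the factor $T$. ∎

### 4.2 A Matching Lower Bound

**Theorem 3 (The Loss Is Unavoidable).** *Let $0<\varepsilon\le1$, and let $\eta$ and $D$ be such that $N\ge22$. In each of the following settings there is an exponential family, on a convex signal space of diameter at most $D$, with*
$$I_\varepsilon(0)\ \ge\ cN\,I^{\rm Lap}_{(1+\eta)\varepsilon}(0)>0.$$

1. *$\mathcal S\subset\mathbb R^2$, under either metric of [PR].*
2. *$\mathcal S\subset\mathbb R$, with $d=|s-s'|$.*

*Proof Sketch.* Almost all the mass sits at one end of a chain. The information lies in pairs of rare, neighboring signals along it. A scalar statistic must separate the two members of a pair and also place them far from the bulk. But separation at one pair reduces the distance available to all later pairs, so the total information stays bounded. A two-dimensional release has no such conflict, and its information grows linearly with the length of the chain. ∎

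**Tightness of Analysis.** Part 2 of Theorem 2 is derived from part 1, so Theorem 3 shows that the order $N$ is optimal in both. The scalar example also shows that monotonicity cannot be dropped from Theorem 1, even up to a constant factor.

## 5 The Household Consumption Model

Let $\log s\sim\mathcal N(\mu,\sigma^2)$ with $\sigma$ known. By Theorem 1, the asymptotic efficiency of Algorithm 1 relative to the non-private average is $I_\varepsilon/\sigma^2$.

**Corollary 1 (Log-Normal Signals).**
$$\frac{I_\varepsilon}{\sigma^2}\ \ge\ \max\left\{1-\frac{\sqrt{24}\,e^{2\sigma^2-2\mu}}{\sigma^2\varepsilon^2},\ \ \frac{\sigma^2}{e^{\sigma^2}-1+2e^{-2\mu-\sigma^2}/\varepsilon^2}\right\}.$$

For German households, [PR] fit $\mu=1.67$ and $\sigma=1.04$. The efficiency is then at least $98.6\%$ at $\varepsilon=10$, at least $54\%$ at $\varepsilon=1$, and at least $24\%$ at $\varepsilon=0.1$. The algorithm satisfies pure DP under both metrics. These figures are guarantees for the fitted model; we ran no experiments on the data.

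## 6 Discussion and Conclusion

**Results and Insights.** A sufficient statistic need not be the right quantity to perturb, because privacy is measured in the geometry of the signal. The difficulty with near-zero consumption in [PR] comes from taking the logarithm before adding noise, and it disappears when the noise is added first.

**Limitations and Extensions.** The constants in Theorems 2 and 3 are far apart, and we have not optimized them. The examples use exponentially rare signals. The statistic in part 2 of Theorem 2 may depend on $\theta$, and we make no claim about computing it efficiently. We do not treat the Network DP requirement of [PR].

**Conclusion.** Laplace noise is exactly optimal for monotone scalar families. It is optimal up to a constant factor on every signal space once the budget is raised by any fixed fraction. At equal budgets it can be improved by a factor of order $1+\varepsilon D$, and by no more.

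# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 1

**Information in the transcript.** The signals are independent given the transcript $\Pi$. This follows by induction, since conditioning a product law on a message that depends on one coordinate leaves a product law.

The score of $\Pi$ is $\sum_iX_i$, where $X_i=\mathbb E[\xi(s_i)-m_\theta\mid\Pi]$. For $i\ne j$, conditional independence gives
$$\mathbb EX_iX_j=\mathbb E[(\xi(s_i)-m_\theta)(\xi(s_j)-m_\theta)]=0.$$
Averaging over the other signals at this fixed $\theta$ makes $s_i\mapsto\Pi$ an $\varepsilon$-private mechanism. Hence $\mathbb EX_i^2\le I_\varepsilon(\theta)$, which proves the first claim.

**Continuity in $\theta$.** Fix a mechanism $Q$. Let $\theta$ and $\theta'=\theta+\zeta$ lie in a compact interval of parameters, with $|\zeta|$ small. Since $\xi$ has exponential moments,
$$dP_{\theta'}/dP_\theta=1+\zeta(\xi-m_\theta)+O(\zeta^2)\quad\text{in }L^2(P_\theta).$$
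By Jensen's inequality, each absolute moment of $h_\theta$ under $\theta$ is at most that of $\xi-m_\theta$. Write $I=I(Q,\theta)$. Cauchy–Schwarz now gives, uniformly in $Q$,
$$\mathbb E_{\theta'}h_\theta=\zeta I+O(\zeta^2),\qquad \mathbb E_{\theta'}h_\theta^2=I+O(|\zeta|),\qquad \mathbb E_{\theta'}h_\theta^4=O(1),\tag{A.1}$$
and also $\mathbb E_{\theta'}[h_\theta(\xi-m_{\theta'})]=I+O(|\zeta|)$. Therefore
$$I(Q,\theta')\ge\mathbb E_{\theta'}[2h_\theta(\xi-m_{\theta'})-h_\theta^2]\ge I-O(|\zeta|).$$
By symmetry and uniformity in $Q$, the function $I_\varepsilon$ is continuous.

**The risk bound.** Let $\pi$ be a smooth prior supported in $[\theta-r,\theta+r]$, with $J=\int\pi'^2/\pi<\infty$. Since $dm_\theta/d\theta=v_\theta$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by
$$\frac{(\int v\,d\pi)^2}{J+n\int I_\varepsilon\,d\pi}.$$
Multiply by $n$, let $n\to\infty$, and then let $r\to0$. ∎

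### A.2 Proof of Theorem 1

Replacing $\xi$ by $-\xi$ if necessary, assume that $\xi$ is nondecreasing. Write $Y=s+L/\varepsilon$.

**Part 1.** Let $Q$ be $\varepsilon$-private. Put $X=\mathbb E[\xi\mid Z]$ and $X^*=\mathbb E[\xi\mid Y]$. For each real $t$,
$$\mathbb E(X-t)_+=\max_A\int(\xi(s)-t)\,Q_s(A)\,P_\theta(ds).\tag{A.2}$$
We show that this is at most $\mathbb E(X^*-t)_+$. Let $w(s)=Q_s(A)$ for a maximizing event $A$.

If $\xi-t$ does not take both signs, a trivial event is optimal and the claim holds. The same is true if $w$ takes the value $0$ or $1$, because privacy then makes $w$ constant.

Otherwise choose $s_t\in\mathcal S$ with $(\xi(s)-t)(s-s_t)\ge0$ for all $s$. Both $\log w$ and $\log(1-w)$ are $\varepsilon$-Lipschitz, so $|w'|\le\varepsilon\min\{w,1-w\}$ almost everywhere. The distribution function $F$ of $L$ satisfies $F'=\min\{F,1-F\}$. Hence $F^{-1}\circ w$ is $\varepsilon$-Lipschitz. Define
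$$w^*(s)=F\big(F^{-1}(w(s_t))+\varepsilon(s-s_t)\big).$$
Then $w^*\ge w$ for $s\ge s_t$ and $w^*\le w$ for $s\le s_t$. Thus $(\xi-t)(w^*-w)\ge0$. Since $w^*(s)$ is the probability that $Y$ exceeds a fixed threshold, the claim follows.

Both $X$ and $X^*$ have mean $m_\theta$, and
$$\operatorname{Var}X=2\int_{\mathbb R}\big[\mathbb E(X-t)_+-(m_\theta-t)_+\big]\,dt.\tag{A.3}$$
So $\operatorname{Var}X\le\operatorname{Var}X^*$.

**Part 2.** Privacy follows by post-processing. The function $s\mapsto\mathbb E_s\tanh Y$ is strictly increasing, so its covariance with $\xi$ is positive. This covariance is the derivative of $\theta\mapsto\mathbb E_\theta\tanh Y$. It follows that $I_\varepsilon>0$ and $\tilde\theta-\theta=O_P(n^{-3/8})$.

Condition on $\tilde\theta$. By (A.1), the remaining terms $h_{\tilde\theta}(Y_i)$ are i.i.d. with mean $(\theta-\tilde\theta)I_\varepsilon(\tilde\theta)+O_P(n^{-3/4})$. Their variance is $I_\varepsilon(\theta)+o_P(1)$, and their fourth moment is $O_P(1)$. Moreover,
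$$m_\theta=m_{\tilde\theta}+v_{\tilde\theta}(\theta-\tilde\theta)+O_P(n^{-3/4}).$$
Lyapunov's central limit theorem gives the result.

**Part 3.** Suppose that the release attains $I_\varepsilon(\theta)$. By (A.3) and continuity in $t$, equality holds in the comparison of Part 1 at $t=m_\theta$. The maximizing event is nontrivial because $I_\varepsilon>0$. Strict monotonicity and full support then force $w=w^*$ everywhere.

Here $w$ is also an event probability for a Laplace variable centered at $\varepsilon\xi(s)/\Delta$. The Lipschitz bound of Part 1, applied to that location parameter, gives
$$\varepsilon|s-s'|=|F^{-1}(w(s))-F^{-1}(w(s'))|\le\varepsilon|\xi(s)-\xi(s')|/\Delta\le\varepsilon|s-s'|.$$
Hence $\xi$ is affine. ∎

### A.3 Proof of Proposition 2

For the upper bound, let $h$ be the score of a private mechanism, $I=\mathbb Eh^2$, and $u(s)=\mathbb E_sh$. Privacy gives $\mathbb E_sh^2\le e^{\varepsilon D}I$. Therefore
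$$|u(s)-u(s')|\le(e^{\varepsilon d(s,s')}-1)\,\mathbb E_s|h|\le\varepsilon e^{3\varepsilon D/2}\sqrt I\;d(s,s').$$
Hence $I=\operatorname{Cov}(u,\xi)\le\varepsilon e^{3\varepsilon D/2}\sqrt I\,\Gamma$.

For the lower bound, let $\varphi$ be 1-Lipschitz, shifted so that $|\varphi|\le D$. The function $\psi(x)=\mathbb E\operatorname{sign}(x+L)$ has derivative $e^{-|x|}$. Thus $\varepsilon\varphi-\psi(\varepsilon\varphi)$ is $\varepsilon^2D$-Lipschitz, and
$$\operatorname{Cov}(\psi(\varepsilon\varphi),\xi)\ge\varepsilon\operatorname{Cov}(\varphi,\xi)-\varepsilon^2D\,\Gamma.$$
Apply (1) with $g=\operatorname{sign}$ and take the supremum over $\varphi$. ∎

### A.4 Proof of Theorem 2

We distinguish two cases.

- **Case I:** $N=1/\eta$. Set $T=\lceil9/\eta\rceil$.
- **Case II:** $N<1/\eta$. Set $T=9+\lceil\varepsilon D\rceil$.

In both cases $9\le T\le10N$.

**Step 1: Splitting the outputs.** For $r\in\{0,\dots,T-1\}$, let
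$$E_r=\{z\ne0:\lfloor\log|z|\rfloor\equiv r \pmod T\}.$$
Fix $r$ until Step 6. For a measure $Q$ on $\mathbb R$ of mass at most one, put
$$u=\int_{E_r}z\,dQ,\qquad \bar u=\int_{E_r}|z|\,dQ,\qquad y=\log\int_{E_r}z^2\,dQ.$$
If $Q_s(E_r)=0$ for one $s$, this holds for all $s$, and the class is assigned the output zero. Otherwise $y(Q_s)$ is finite for all $s$.

Define
$$\rho(t)=\exp\big(-\tfrac14\operatorname{dist}(t,\,2r+2T\mathbb Z)\big).$$
The function $\log\rho$ is $\frac14$-Lipschitz, and the integral of $\rho$ over one period $2T$ is at most $8$.

Choose $k\in r+T\mathbb Z$ with $2k\le y<2k+2T$. Every $z\in E_r$ satisfies $|z|<e^{k+1}$ or $|z|\ge e^{k+T}$. Hence
$$\bar u\le e^{k+1}+e^{y-k-T}=e^{y/2}\big(e\cdot e^{-(y-2k)/2}+e^{-(2k+2T-y)/2}\big)\le4e^{y/2}\rho(y)^2.\tag{A.4}$$

**Step 2: Encoding the mean.** Let
$$w(t)=16e^{t/2}\rho(t),\qquad W(t)=\int_{-\infty}^tw.$$
Then $\frac14\le(\log w)'\le\frac34$ almost everywhere, so $W\le4w$. With $\gamma=\rho(y)/4\le\frac14$, inequality (A.4) reads $\bar u\le\gamma w(y)$.

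On $[y-2\gamma,y+2\gamma]$ we have $w\ge e^{-3/8}w(y)\ge w(y)/2$. So there is a unique $x=x(Q)$ with
$$W(x)=W(y)+u,\qquad\text{and}\qquad|x-y|\le2\gamma\le\tfrac12.\tag{A.5}$$

**Step 3: The sensitivity of $x$ and $y$.** Fix $s,s'$ and put $\alpha=\varepsilon d(s,s')$. For $t\in[0,1]$, let
$$Q^{(t)}=(dQ_{s'}/dQ_s)^t\,Q_s.$$
By Hölder's inequality, $Q^{(t)}$ has mass at most one, and $y(Q^{(t)})\le\max\{y(Q_s),y(Q_{s'})\}$.

Since $|\log(dQ_{s'}/dQ_s)|\le\alpha$, derivatives along this path satisfy
$$|\dot y|\le\alpha,\qquad|\dot u|\le\alpha\bar u\le\alpha\gamma w(y).$$
Differentiating (A.5) gives $w(x)\dot x=w(y)\dot y+\dot u$. Consequently
$$|\dot x|\le\alpha(1+\gamma)e^{3\gamma/2}\le\alpha\big(1+\tfrac72\gamma\big)\le\alpha\,(1+\rho(x)).\tag{A.6}$$
The second inequality uses $e^{5\gamma/2}\le1+\frac72\gamma$ on $[0,\frac14]$. The third uses $\frac72\gamma=\frac78\rho(y)\le\frac78e^{1/8}\rho(x)\le\rho(x)$.

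**Step 4: The statistics.** In Case I, let $\kappa\equiv1+\eta$. In Case II, let $y^*=\sup_sy(Q_s)$ and $\kappa(t)=\min\{2,\max\{1,t-y^*\}\}$. Define
$$\chi(t)=\int_0^t\frac{\kappa}{1+\rho},\qquad f_{r,+}(s)=\chi(x(Q_s)),\qquad f_{r,-}(s)=\chi(y(Q_s)).$$
Along the paths of Step 3, we have $\kappa(x),\kappa(y)\le1+\eta$. In Case II this holds because $x,y\le y^*+\frac12$. By (A.6), both statistics are therefore $(1+\eta)\varepsilon$-Lipschitz.

We also have $\frac12\le\chi'\le2$ and $|\chi''|\le2$ almost everywhere. Let $t_0$ be any value of $x(Q_s)$ or $y(Q_s)$, and let $\ell\ge0$. We claim that
$$\int_{t_0}^{t_0+\ell}\kappa\ \ge\ (1+9/T)\ell-9.$$
In Case I this follows from $\eta\ge9/T$. In Case II we have $t_0\ge y^*-\varepsilon D-\frac12$, so $\kappa=2$ beyond $t_0+T$. The integral is then at least $\ell+(\ell-T)_+\ge\ell+\frac9T(\ell-T)$.

Now $\chi'\ge\kappa-2\rho$ and $\int_{t_0}^{t_0+\ell}\rho\le4\ell/T+8$. Hence
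$$\chi(t_0+\ell)-\chi(t_0)\ \ge\ (1+1/T)\ell-25.\tag{A.7}$$

**Step 5: Decoding.** Let $\psi=W\circ\chi^{-1}$ and $g_r=\psi-\psi''$. The derivative $\psi'$ is locally Lipschitz, and almost everywhere
$$\psi'\circ\chi=\frac w{\chi'},\qquad\psi''\circ\chi=\frac{w'}{\chi'^2}-\frac{w\chi''}{\chi'^3}.$$
Thus $|\psi|$, $|\psi'|$ and $|\psi''|$ at $\chi(t)$ are at most $Cw(t)$. By (A.7), they are $O(e^{z/2})$ as their argument $z\to+\infty$, and they are bounded as $z\to-\infty$. Two integrations by parts against the Laplace density give
$$\mathbb E\,g_r(\chi(t_0)+L)=\psi(\chi(t_0))=W(t_0).\tag{A.8}$$

For the second moment, substitute $z=\chi(t)$, split the integral at $t_0$, and use (A.7):
$$
\begin{aligned}
\mathbb E\,g_r(\chi(t_0)+L)^2&\le C\int_{\mathbb R}e^t\rho(t)^2e^{-|\chi(t)-\chi(t_0)|}\,dt\\
&\le Ce^{t_0}\Big(1+e^{25}\int_0^\infty e^{-\ell/T}\rho(t_0+\ell)\,d\ell\Big)\le C'e^{t_0}.
\end{aligned}\tag{A.9}
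$$
The last integral is at most $8\sum_{j\ge0}e^{-2j}$, by summing over periods. So $C'$ does not depend on $T$.

**Step 6: Mixing.** Draw $\omega=(r,\pm)$ uniformly from the $2T$ possibilities, and set $g_{r,\pm}=\pm2Tg_r$. Write $x_r,y_r,u_r$ for the quantities of class $r$ at $Q_s$. By (A.8) and (A.5),
$$\mathbb E_sZ'=\sum_r\big(W_r(x_r)-W_r(y_r)\big)=\sum_ru_r=\mathbb E_sZ.$$
By (A.9) and $x_r\le y_r+\frac12$,
$$\mathbb E_sZ'^2\le2TC'\sum_r(e^{x_r}+e^{y_r})\le6TC'\,\mathbb E_sZ^2.$$
This proves part 1.

For part 2, take any $\varepsilon$-private mechanism and apply part 1 to its score $h$. The second moment $\mathbb E_sh^2$ is finite for almost every $s$, and hence for every $s$ by privacy. Put $I=\mathbb Eh^2$. Using (1) for each $\omega$ and then Jensen's inequality,
$$I=\mathbb E[(\xi-m_\theta)h]=\mathbb E[(\xi-m_\theta)Z']\le\big(I^{\rm Lap}_{(1+\eta)\varepsilon}\,\mathbb EZ'^2\big)^{1/2}\le\big(I^{\rm Lap}_{(1+\eta)\varepsilon}\,CN\,I\big)^{1/2}.$$
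Rearranging completes the proof. ∎

### A.5 Proof of Theorem 3

**Part 1: The family.** Let $M=\lfloor(N-1)/(2\varepsilon)\rfloor$ and $H=\varepsilon M$. Then
$$2M\le D,\qquad\eta H\le\tfrac12,\qquad H-4\ge N/4.$$
Consider the points
$$a_j=(j,j)\quad(0\le j\le M),\qquad b_j^\pm=\big(j+\tfrac12\pm\tfrac14,\ j+\tfrac12\mp\tfrac14\big)\quad(0\le j<M).$$
Each $b_j^\pm$ is at $\ell_1$ distance one from $a_j$, from $a_{j+1}$, and from $b_j^\mp$. Let $\mathcal S$ be the convex hull of these points. Its diameter is $2M$.

Let $P_0$ give mass $p=e^{-2H}/(6M)$ to each listed point other than $a_0$, and the remaining mass to $a_0$. Then $P_0(a_0)\ge\frac12$. Take $\tau=P_0$ and
$$\xi(s)=2(s_1-s_2)\,e^{-\varepsilon(s_1+s_2-1)/2}.$$
Thus $\xi(a_j)=0$, $\xi(b_j^\pm)=\pm e^{-\varepsilon j}$, and $m_0=0$.

**Every Laplace mechanism has information $O(p^2)$.** Let $f$ be $\lambda$-Lipschitz, where $\lambda=(1+\eta)\varepsilon\le2$. Translate it so that $f(a_0)=0$. Take any $g$ with $\mathbb E\,g(f(s)+L)^2\le1$. The mass at $a_0$ gives $\mathbb E\,g(L)^2\le2$. So $\psi(x)=\mathbb E\,g(x+L)$ satisfies
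$$|\psi'(x)|\le\mathbb E|g(x+L)|\le\sqrt2\,e^{|x|/2}.\tag{A.10}$$

Put $\beta_j=|f(b_j^+)-f(b_j^-)|\le2$ and $B_j=\sum_{i<j}\beta_i$. Both $f(a_j)$ and $f(a_{j+1})$ lie within $\lambda$ of both values $f(b_j^\pm)$. Hence
$$|f(a_{j+1})-f(a_j)|\le2\lambda-\beta_j.\tag{A.11}$$
It follows that $|f(a_j)|\le2\lambda j-B_j$ and $|f(b_j^\pm)|\le2\lambda j-B_j+2$. Using (A.10) and $(\lambda-\varepsilon)j\le\eta H\le\frac12$, we obtain
$$
\begin{aligned}
|\mathbb E[\xi\,g(f(s)+L)]|&\le p\sum_je^{-\varepsilon j}\,\big|\psi(f(b_j^+))-\psi(f(b_j^-))\big|\\
&\le\sqrt2\,e^{3/2}p\sum_j\beta_je^{-B_j/2}\ \le\ 2\sqrt2\,e^{5/2}p.
\end{aligned}\tag{A.12}
$$
The last step uses $\beta_je^{-B_j/2}\le e\int_{B_j}^{B_{j+1}}e^{-x/2}dx$. By (1), $I^{\rm Lap}_{(1+\eta)\varepsilon}(0)\le8e^5p^2$. Only pairs at distance one were used, so this holds under both metrics. The information is positive for $f=\varepsilon(s_1-s_2)$, which is correlated with $\xi$.

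**A mechanism with information $\Omega(Np^2)$.** Release $\varepsilon s+(L_1,L_2)$ with independent Laplace coordinates. Its density is $q_s(z)=\frac14e^{-\|z-\varepsilon s\|_1}$, so it is $\varepsilon$-private under both metrics.

The points other than $a_0$ have total mass at most $e^{-2H}/2$, and $q_s\le e^{2H}q_{a_0}$. The marginal density is therefore at most $2q_{a_0}$. Thus
$$I_\varepsilon(0)\ge\int\frac{G(z)^2}{2q_{a_0}(z)}\,dz,\qquad G=\int\xi(s)\,q_s\,P_0(ds)=p\sum_je^{-\varepsilon j}\big(q_{b_j^+}-q_{b_j^-}\big).\tag{A.13}$$

Restrict the integral to
$$R=\{z:\ 0\le z_2\le H-4,\ \ 3\le z_1-z_2\le4\}.$$
On $R$, every summand of $G$ is nonnegative. Indeed $z_1\ge z_2$, and matching coordinates in the same order minimizes $\ell_1$ distance.

At least $3/\varepsilon-2\ge1/\varepsilon$ indices satisfy $[\varepsilon j,\varepsilon(j+1)]\subset[z_2,z_1]$. For each of them,
$$e^{-\varepsilon j}\ge e^{-z_1},\qquad q_{b_j^+}(z)-q_{b_j^-}(z)=\tfrac14e^{-(z_1-z_2)}\big(e^{\varepsilon/2}-e^{-\varepsilon/2}\big)\ge\tfrac\varepsilon4e^{-4}.$$
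So $G(z)\ge\frac p4e^{-4-z_1}$. Since $q_{a_0}(z)=\frac14e^{-z_1-z_2}$, the integrand in (A.13) is at least $e^{-12}p^2/8$ on $R$. The area of $R$ is $H-4\ge N/4$. Hence $I_\varepsilon(0)\ge e^{-12}Np^2/32$, which proves part 1.

**Part 2: The family.** Rescale the signal so that $\varepsilon=1$. Let $H=(N-1)/2$ and $\mathcal S=[0,2H]$. Let $M$ be large, and put $\ell=H/M\le\frac12$, $a_j=2j\ell$, and $b_j=(2j+1)\ell$. Again give mass $p=e^{-2H}/(6M)$ to each of these points other than $a_0$, and the rest to $a_0$.

Define $\xi$ at these points by requiring that, for every function $\varphi$,
$$\int\xi\varphi\,dP_0=p\sum_{j<M}e^{-\ell j}\Big[\varphi(b_j)-\frac{\varphi(a_j)+\varphi(a_{j+1})}2\Big].\tag{A.14}$$
Interpolate linearly between them. Taking $\varphi\equiv1$ shows that $m_0=0$.

**Laplace mechanisms.** Let $f$ be $(1+\eta)$-Lipschitz with $f(0)=0$, and take $g$ and $\psi$ as before. Put
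$$\lambda=(1+\eta)\ell,\qquad c_j=\tfrac12\big(f(a_j)+f(a_{j+1})\big),\qquad\beta_j=2|f(b_j)-c_j|\le2.$$
Apply $|x+x'|+|x-x'|=2\max\{|x|,|x'|\}$ to the increments of $f$ on either side of $b_j$. This gives (A.11) again. Both $f(b_j)$ and $c_j$ are within $\lambda$ of $f(a_j)$. So the computation (A.12), with $\ell$ in place of $\varepsilon$, yields
$$\sum_je^{-\ell j}\,|\psi(f(b_j))-\psi(c_j)|\le2\sqrt2\,e^{5/2}.$$

All values of $f$ lie in $[-4H,4H]$. On that interval $\psi''=\psi-g$, whose $L^2$ norm is bounded in terms of $H$ alone. Hence $|\psi'(x)-\psi'(x')|\le C_H|x-x'|^{1/2}$, and
$$\sum_j\Big|\psi(c_j)-\frac{\psi(f(a_j))+\psi(f(a_{j+1}))}2\Big|\le C'_HM\ell^{3/2}=C'_HH\sqrt\ell.$$
For large $M$ this is at most one, uniformly in $f$ and $g$. By (A.14) and (1), $I^{\rm Lap}_{1+\eta}(0)\le Cp^2$. It is positive, since $f$ may be a small multiple of $\xi$.

**The better mechanism.** Let $\Phi:\mathcal S\to\mathbb R^2$ be the unit-speed staircase with $\Phi(a_j)=(\ell j,\ell j)$ and $\Phi(b_j)=(\ell(j+1),\ell j)$. It is 1-Lipschitz in $\ell_1$, so $\Phi(s)+(L_1,L_2)$ is 1-private. The lower bound in (A.13) applies, with $G(z)$ given by (A.14) for $\varphi(s)=\frac14e^{-\|z-\Phi(s)\|_1}$.

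For $z\in R$, the brackets in (A.14) are of three kinds.

- If $[\ell j,\ell(j+1)]\subset[z_2,z_1]$, the bracket equals $\frac14e^{-(z_1-z_2)}(e^\ell-1)\ge\frac\ell4e^{-4}$. There are at least $1/\ell$ such indices.
- If this interval is disjoint from $(z_2,z_1)$, the three values of $\varphi$ form a geometric progression with ratio $e^{\pm\ell}$. The bracket has absolute value at most $\ell^2$.
- At most two indices remain, and each of their brackets has absolute value at most $\ell$.

Therefore
$$G(z)\ge\tfrac p4e^{-4-z_1}-p(H+2)\ell.$$
Since $z_1\le H$, for large $M$ this is at least $\frac p8e^{-4-z_1}$ throughout $R$. As in part 1, $I_1(0)\ge cNp^2$. ∎

### A.6 Proof of Corollary 1

Let $Y=s+L/\varepsilon$, and let $(s',L')$ be a conditionally independent copy of $(s,L)$ given $Y$. The logarithmic mean dominates the geometric mean, so $(\log s-\log s')^2\le(s-s')^2/(ss')$. By Theorem 1,
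$$\sigma^2-I_\varepsilon=\mathbb E\operatorname{Var}(\log s\mid Y)=\tfrac12\mathbb E(\log s-\log s')^2\le\frac1{2\varepsilon^2}\,\mathbb E\frac{(L-L')^2}{ss'}.$$
The cross term satisfies $\mathbb E[LL'/(ss')]=\mathbb E\big(\mathbb E[L/s\mid Y]\big)^2\ge0$. By symmetry, Cauchy–Schwarz, and the independence of $L$ and $s$,
$$\varepsilon^2(\sigma^2-I_\varepsilon)\le\mathbb E\frac{L^2}{ss'}\le\sqrt{\mathbb EL^4}\;\mathbb E s^{-2}=\sqrt{24}\,e^{2\sigma^2-2\mu}.$$
This is the first bound.

For the second, take $g$ affine in (1). Since $\operatorname{Cov}(s,\log s)=\sigma^2\,\mathbb Es$,
$$I_\varepsilon\ge\frac{\sigma^4(\mathbb Es)^2}{\operatorname{Var}s+2/\varepsilon^2}.$$
Substitute $(\mathbb Es)^2=e^{2\mu+\sigma^2}$ and $\operatorname{Var}s=(\mathbb Es)^2(e^{\sigma^2}-1)$. ∎
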